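# How Learning to Recommend Reshapes a Zipf Law of Interests

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In the model of Meshram, Manjunath and Karamchandani, a recommendation system (RS) learns to shorten a user's searches while the topics seen during those searches change the user's interests. We ask what this loop does when the catalogue is large. We take one website per topic and intrinsic interests that follow a Zipf law with exponent $\sigma>1$.**

**For a user who tires of repeated topics, we prove that there are two sharp thresholds in $\sigma$. Below the first, the interest escapes to the far end of the catalogue, and the learnt strategy is within a constant factor of recommending at random. The second separates unbounded from bounded search cost. On a range of $\sigma$ containing both thresholds, every steady state obeys a new Zipf law, whose exponent solves an explicit equation in Gamma functions. For a user who grows fond of repeated topics, we also find the exponent, and it does not depend on the strength of the influence.**

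## I. Introduction

In the model of [1], which builds on [2], a user wants a topic and the RS suggests websites at random until that topic appears. Everything seen along the way affects what the user wants later. Under *Type-A* influence, exposure lowers the interest in a topic. Under *Type-B* influence, it raises the interest. The resulting steady states are explored numerically in [1], with four topics.

A large catalogue introduces a new mechanism. The search for a rare topic is long, and in its course a Type-A user tires of the common topics. The next search is then likely to be for another rare topic. The RS responds by showing rare topics more often, which makes the user tire of those as well. Does this process stop, or does it carry the interests to the end of the catalogue?

We answer this for $N$ specialised websites, intrinsic interests $n^{-\sigma}$, influence factor $\beta>1$, and cost $l^\kappa$ for a search of length $l$. The interests escape if $\sigma<\sigma_1$ and stay concentrated if $\sigma>\sigma_1$, where
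$$\psi\big((\kappa+1)(\sigma_1-1)\big)=\psi(1)+\log(1-1/\beta) \tag{1}$$
and $\psi=\Gamma'/\Gamma$. The escape is caused by personalisation, since it never occurs under uniform recommendations. A second threshold governs the cost. For $\kappa=1$, the threshold for a bounded mean search time moves from $\sigma=2$ without influence to $\sigma=3-1/\beta$. These results hold for every steady state, with no assumption on its shape.

Section II sets up the model. Section III determines the Type-A exponent. Section IV derives the thresholds and treats Type-B influence. The supporting estimates are in the Appendix.

### A. Literature Survey

Feedback between an RS and its users has been studied through degenerate loops [3], preference dynamics [4], and psychological models [5]. Stochastic approximation is used in [6] to study polarisation under a linear bandit, and in [7] to obtain a threshold for popularity bias with two user classes. Our steady states are an instance of performative stability [8]. To our knowledge, neither these works nor [1] determine how a search-induced influence changes the tail of the interest profile.

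We borrow three ideas. The static optimum below is the familiar square-root rule of random search when $\kappa=1$ [9]. Multiplicative random recursions have power tails whose index solves a moment equation [10]. Comparing a function with a power at points of near contact is the method of Pólya peaks, used for linear convolution inequalities by Drasin and Shea [11], [12]. Our equation is nonlinear, because the RS chooses the transition kernel in response to its stationary law. The main step is to show that a comparison principle survives this feedback.

## II. Model, Notation, and Steady States

There are $N$ topics and $N$ websites. Website $n$ covers topic $n$ with probability $p\in(0,1]$ and covers no other topic. The strategy $x$ lies in $\mathcal D_\epsilon=\{x:\sum_n x_n=1,\ x_n\ge\epsilon\}$, so each trial shows topic $n$ with probability $\rho_n=px_n$.

In a session the user draws a topic $j$ from the interest profile $\theta$. Independent trials are made until $j$ appears. The RS earns $r_j$ and pays $l^\kappa$ for $l$ trials, where $\kappa\ge1$. Its expected payoff is $F(x,\theta)=\sum_n\theta_nr_n-J$, where
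$$J=\sum_n\theta_n\phi(\rho_n),\qquad \phi(\rho)=\sum_{l\ge1}l^\kappa\rho(1-\rho)^{l-1}.$$
Thus the rewards do not affect the optimal strategy.

Let $\chi_n$ count the appearances of topic $n$ in the session. The intrinsic interests are $\xi_n=n^{-\sigma}$ with $\sigma>1$. As in [1], put
$$v_n=\xi_n\beta^{-\chi_n}\ \ \text{(Type-A)},\qquad v_n=\xi_n(1-\beta^{-\chi_n})\ \ \text{(Type-B)},$$
with $Z=\sum_nv_n$ and $w_n=v_n/Z$. After session $s$, the updates of [1] are
$$x(s+1)=\Pi_{\mathcal D_\epsilon}[x(s)+a(s)G(s)],\qquad \theta(s+1)=(1-b(s))\theta(s)+b(s)w(s).$$
Here $G(s)$ is a conditionally unbiased estimate of $\nabla_xF$ with bounded second moment. Both stepsize sequences are square summable and have infinite sum.

Define the stochastic matrix $K_{jn}(x)=\mathbb E[w_n\mid\text{topic }j]$. A *steady state* is a pair $(x,\theta)$ such that
$$\theta=\theta K(x)\quad\text{and}\quad x\text{ maximises }F(\cdot,\theta)\text{ on }\mathcal D_\epsilon.$$

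*Lemma 1:* A steady state exists. Almost surely, if $(x(s),\theta(s))$ converges, then its limit is a steady state, whatever the relative timescales.

*Proof:* See Appendix A. ■

Write
$$q=\kappa+1,\qquad \alpha=1-1/\beta.$$
We assume that $N$ is large and $0<\epsilon\le N^{-\sigma-2}$. Positive constants $c,C$ may depend on $\sigma,\beta,\kappa,p$, but not on $N$, $\epsilon$ or the steady state. We write $A\asymp B$ for $cB\le A\le CB$.

The function $\phi$ is convex and $\phi(\rho)\asymp\rho^{-\kappa}$. Also
$$|\phi'(\rho)|=\sum_{l\ge1}l\big((l+1)^\kappa-l^\kappa\big)(1-\rho)^{l-1}\sim\kappa\Gamma(q)\rho^{-q}\quad(\rho\to0). \tag{2}$$
Optimality gives $\theta_n|\phi'(\rho_n)|\le\Lambda$ for a multiplier $\Lambda>0$, with equality when $x_n>\epsilon$. Hence
$$\theta_k<\theta_l\ \Rightarrow\ \rho_k\le\rho_l,\qquad\qquad \rho_n\ge c\,\rho_{\max}(\theta_n/\theta_{\max})^{1/q}. \tag{3}$$
For both types we will show that $\theta_n\ge cN^{-2\sigma}\theta_{\max}$. Then $x_n\ge cN^{-1-\sigma}>\epsilon$ for all $n$, so the floor is inactive and
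$$\frac{\theta_n}{\theta_k}\asymp\Big(\frac{\rho_n}{\rho_k}\Big)^q,\qquad J\asymp\Big(\sum_n\theta_n^{1/q}\Big)^q. \tag{4}$$
For an uninfluenced user, $\theta\propto\xi$, and $J$ is bounded exactly when $\sigma>q$.

We use two further facts. First, the counts can be generated by independent Poisson processes of rates $\rho_n$, stopped at the first arrival of $j$. Thus the session has duration $T\sim\mathrm{Exp}(\rho_j)$ and $\chi_j=1$. Given $T=t$, the other counts are independent Poisson variables, with $\mathbb E[\beta^{-\chi_n}\mid T=t]=e^{-\alpha\rho_nt}$.

Second, stationarity balances the flow across every cut:
$$\sum_{j\le k<n}\theta_jK_{jn}=\sum_{n\le k<j}\theta_jK_{jn}. \tag{5}$$

## III. The Exponent Under Type-A Influence

We begin with a heuristic that identifies the answer. Suppose that $\theta_n\propto n^{-\gamma}$, so that $\rho_n\propto n^{-\gamma/q}$. A session of duration $T$ gives topic $n$ a weight roughly proportional to $n^{-\sigma}e^{-\alpha\rho_nT}$. Under these weights, $\alpha\rho_nT$ is approximately a Gamma variable $G_\nu$ of shape $\nu=(\sigma-1)q/\gamma$.

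One step of $K$ therefore multiplies the mean search time by $\alpha E/G_\nu$, where $E$ is an independent unit exponential. The stationary tail index $\tau$ should satisfy $\mathbb E(\alpha E/G_\nu)^\tau=1$. Consistency with $\theta$ requires $\tau=q-q/\gamma$. This leads to
$$\boxed{\ \alpha^\tau\,\frac{\Gamma(1+\tau)\Gamma(\nu-\tau)}{\Gamma(\nu)}=1,\qquad \nu=(\sigma-1)(q-\tau),\qquad \gamma=\frac q{q-\tau}.\ } \tag{6}$$

To remove the trivial root $\tau=0$, write the logarithm of the left side as $\tau D(\tau)$, where
$$D(\tau)=\log\alpha+\int_0^1\Big[\psi(1+\tau y)-\psi\big((\sigma-1)(q-\tau)-\tau y\big)\Big]dy.$$
On $-1<\tau<q(\sigma-1)/\sigma$, the function $D$ increases strictly from $-\infty$ to $\infty$. Let $\tau^*$ be its zero, and **define** $\gamma=q/(q-\tau^*)$.

We now prove that this is the exponent. The first two lemmas give rough bounds for an arbitrary Type-A steady state.

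*Lemma 2:* For $1\le k\le n\le N$,
$$\tfrac1{13}(k/n)^{2\sigma}\le\theta_n/\theta_k\le13.$$
In particular, (4) holds.

*Proof:* See Appendix B. ■

*Lemma 3:* There is a constant $\delta\in(0,1)$ such that, for $1\le k\le n\le N$,
$$\theta_n\rho_n\le C(k/n)^{1+\delta}\theta_k\rho_k,\qquad \rho_n\le C(k/n)^{1/(q+1)}\rho_k, \tag{7}$$
$$k^\sigma\theta_k\le C(k/n)^\delta n^\sigma\theta_n. \tag{8}$$

*Proof:* See Appendix C. ■

Next we look far from both ends of the catalogue. Take any sequence of steady states and indices with $k\to\infty$ and $N/k\to\infty$. A locally uniform limit of $u\mapsto\theta_{\lceil uk\rceil}/\theta_k$ on $(0,\infty)$ is called a *limit profile*. Let $\mathcal S$ be the set of all limit profiles. For $f\in\mathcal S$, put $g=f^{1/q}$ and
$$z(t)=\int_0^\infty y^{-\sigma}e^{-g(y)t}dy,\qquad Q_t(y)=\frac{y^{-\sigma}e^{-g(y)t}}{z(t)},$$
$$\mathcal K_\alpha(u,y)=\int_0^\infty g(u)e^{-g(u)t}Q_{\alpha t}(y)\,dt.$$

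*Lemma 4:* Every such sequence has a convergent subsequence. The set $\mathcal S$ is compact and is invariant under $f\mapsto f(\lambda\,\cdot)/f(\lambda)$ for $\lambda>0$. Each $f\in\mathcal S$ has the following properties.

1) $f(1)=1$, $f$ is nonincreasing, and $u^\sigma f(u)$ is nondecreasing. Also $g(y)\le C(u/y)^{1/(q+1)}g(u)$ for $u\le y$, so $z(t)$ is finite for $t>0$.

2) $f(y)=\int_0^\infty f(u)\mathcal K_\alpha(u,y)\,du$ for all $y>0$.

3) For every $\lambda>0$, the integrals of $f(u)\mathcal K_\alpha(u,y)$ over $\{u<\lambda<y\}$ and over $\{y<\lambda<u\}$ are finite and equal.

*Proof:* See Appendix D. ■

Say that $f$ *has slope* $\zeta$ if $\log f(u)/\log u\to-\zeta$ both as $u\to0$ and as $u\to\infty$. We bound the slope by comparison with the kernel $\mathcal K_1$, which is reversible.

*Lemma 5:* If $f\in\mathcal S$ has slope $\zeta$, then $\zeta\ge\sigma q/(q+1)$.

*Proof:* Since $g$ is nonincreasing, $Q_t$ increases with $t$ in the likelihood ratio order. For bounded nondecreasing $h$, it follows that $\mathcal K_1h$ is nondecreasing and $\mathcal K_\alpha h\le\mathcal K_1h$.

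Put $m(u)=u^{-\sigma}/g(u)$. Then $m(u)\mathcal K_1(u,y)$ is symmetric in $u$ and $y$. Its integral over $\{y<\lambda<u\}$ is at most
$$\int_\lambda^\infty u^{-\sigma}du\ \int_0^\infty\!\!\int_0^\lambda Q_t(y)\,dy\,dt.$$
This is finite, because $g(y)\to0$ as $y\to\infty$ makes the inner integral decay exponentially in $t$. So the pair $(m,\mathcal K_1)$ also has property 3) of Lemma 4.

Fix $\lambda_1<\lambda_2$. Start from $\mathbf 1_{(\lambda_2,\infty)}$ and repeatedly apply $\mathcal K_1$, each time resetting the function to $0$ below $\lambda_1$ and to $1$ above $\lambda_2$. The iterates increase to a nondecreasing function $h$ with $\mathcal K_1h=h$ on $[\lambda_1,\lambda_2]$.

Almost everywhere, $h$ is a mixture of the functions $\mathbf 1_{(\lambda,\infty)}$ with $\lambda\in[\lambda_1,\lambda_2]$. The flows across these cuts are uniformly bounded, so flow balance gives
$$\int f\,(\mathcal K_\alpha h-h)=0,\qquad \int m\,(\mathcal K_1h-h)=0.$$
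The second identity says that
$$A:=\int_0^{\lambda_1}m\,\mathcal K_1h=\int_{\lambda_2}^\infty m\,(1-\mathcal K_1h)\in(0,\infty).$$
The first then gives
$$0\le\int f\,(\mathcal K_1h-h)\le A\Big(\sup_{u<\lambda_1}\frac fm-\inf_{u>\lambda_2}\frac fm\Big).$$
Now $f/m=u^\sigma f^{(q+1)/q}$. If $\zeta<\sigma q/(q+1)$, this tends to $0$ at the origin and to $\infty$ at infinity. Taking $\lambda_1$ small and $\lambda_2$ large gives a contradiction. ■

*Lemma 6:* Let $\sigma\le q+1$. If $f\in\mathcal S$ has slope $\zeta$, then $\zeta=\gamma$.

*Proof:*

1) *Profiles that touch a power.* The function $\omega(y)=\log f(e^y)+\zeta y$ is continuous and is $o(|y|)$ at both infinities. For $\eta>0$, let $y_\eta$ maximise $\omega(y)-\eta|y|$. Then $\omega(y_\eta+y)-\omega(y_\eta)\le\eta|y|$ for all $y$. Rescale $f$ at $e^{y_\eta}$ and let $\eta\to0$ along a subsequence. Doing the same with $-\omega$, we obtain $f_-,f_+\in\mathcal S$ with
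$$f_-(u)\le u^{-\zeta}\le f_+(u)\quad\text{for all }u>0.$$

2) *Comparison.* Property 2) of Lemma 4 at $y=1$ says that every limit profile satisfies
$$1=\int_0^\infty g(u)^{q+1}\int_0^\infty\frac{e^{-(g(u)+\alpha)t}}{z(\alpha t)}\,dt\,du. \tag{9}$$
Put $g_0(u)=u^{-\zeta/q}$, $\tau=q-q/\zeta$ and $\nu=(\sigma-1)q/\zeta$. The function $z$ belonging to $g_0$ is $z_0(t)=(q/\zeta)\Gamma(\nu)t^{-\nu}$. Integrating first in $u$, the right side of (9) for $g_0$ equals
$$M=\alpha^\tau\Gamma(1+\tau)\Gamma(\nu-\tau)/\Gamma(\nu),$$
with $M=\infty$ if $\tau$ lies outside the domain of $D$.

For $f_-$ we have $g\le g_0$, and hence $z\ge z_0$. Replacing $z$ by $z_0$ can only increase the right side of (9). It turns the integrand in $u$ into a constant multiple of
$$\frac{g(u)^{q+1}}{(g(u)+\alpha)^{\nu+1}}. \tag{10}$$
By Lemma 5, $\zeta\ge\sigma q/(q+1)\ge\sigma-1$, so $\nu\le q$. Therefore (10) is strictly increasing in $g(u)$. Replacing $g$ by $g_0$ now gives $1\le M$, with equality only if $g=g_0$.

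The same argument for $f_+$ gives $1\ge M$. Thus $M=1$ and $f_-(u)=u^{-\zeta}$.

3) *The trivial root.* We have shown that $\tau D(\tau)=0$. Suppose $\tau=0$. Then $1/u$ belongs to $\mathcal S$. In the variable $\log u$, this density is Lebesgue measure, and its kernel $\mathcal K_\alpha$ is a random walk with step $q\log(\alpha E/G_\nu)$. The net flow across a cut is the mean step,
$$q\big(\log\alpha+\psi(1)-\psi(\nu)\big)=qD(0).$$
This vanishes by Lemma 4. So $D(\tau)=0$ in every case, and $\zeta=\gamma$. ■

*Theorem 1:* Let $1<\sigma\le\kappa+2$. For each $\eta>0$ there is a constant $C_\eta$, independent of $N$, such that every Type-A steady state satisfies
$$C_\eta^{-1}(n/k)^{-\gamma-\eta}\le\frac{\theta_n}{\theta_k}\le C_\eta(n/k)^{-\gamma+\eta},\qquad 1\le k\le n\le N. \tag{11}$$
For every $\sigma>1$, the upper bound holds with $\sigma q/(q+1)$ in place of $\gamma$.

*Proof:* The map $Sf=f(2\,\cdot)/f(2)$ is a homeomorphism of the compact metrisable space $\mathcal S$. The continuous function $\ell(f)=-\log_2f(2)$ has Birkhoff sums
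$$\sum_{i=0}^{m-1}\ell(S^if)=-\log_2f(2^m).$$
Let $\mu$ be an ergodic invariant probability measure. By the ergodic theorem for $S$ and $S^{-1}$, $\mu$-almost every $f$ has slope $\int\ell\,d\mu$. Lemma 6 gives $\int\ell\,d\mu=\gamma$. By ergodic decomposition this holds for all invariant measures.

The Birkhoff averages therefore converge to $\gamma$ uniformly on $\mathcal S$. Otherwise a limit of empirical measures would be invariant and have a different mean. So for some $L=2^m$,
$$L^{-\gamma-\eta/2}\le f(L)\le L^{-\gamma+\eta/2}\quad\text{for all }f\in\mathcal S.$$

It follows that there is a $k_0$ such that every steady state satisfies
$$L^{-\gamma-\eta}\le\theta_{Lk}/\theta_k\le L^{-\gamma+\eta}\quad\text{for }k_0\le k\le N/k_0.$$
Indeed, by Lemma 4 a sequence of counterexamples would have a limit profile violating the previous display. Multiply these bounds along $k,Lk,L^2k,\dots$. The index ratios left over at the two ends are bounded, and Lemma 2 handles them. This proves (11).

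For the last claim, use Lemma 5 in place of Lemma 6 and keep only the upper bounds. ■

## IV. On the Escape of Interests and the Cost of Search

Let $\sigma_1\in(1,1+1/q)$ be the solution of (1). Let $\sigma_2\in(q,q+1)$ be the solution of
$$\frac{\Gamma(\sigma_2-1)}{\Gamma(\sigma_2-q)}=\alpha^\kappa\,\Gamma(q).$$
It exists and is unique because the left side increases from $0$ to $\Gamma(q)$ on that interval. For $\kappa=1$, we get $\sigma_2=3-1/\beta$.

*Theorem 2:* Every Type-A steady state satisfies the following.

1) If $1<\sigma<\sigma_1$, then $\sum_{n\le k}\theta_n\le C(k/N)^c$ for all $k$, and $J\asymp N^\kappa$.

2) If $\sigma>\sigma_1$, then $\sum_{n>k}\theta_n\le Ck^{-c}$ for all $k$.

3) If $\sigma_1\le\sigma\le\sigma_2$, then $J=N^{q-\gamma+o(1)}$, and $q-\gamma>0$ unless $\sigma=\sigma_2$. If $\sigma>\sigma_2$, then $J\le C$.

*Proof:* Since $D$ is increasing, $\gamma-1$ has the sign of $-D(0)$, which is the sign of $\sigma-\sigma_1$. Next, $\gamma-q$ has the sign of $\tau^*-\kappa$. This is negative for $\sigma\le q$, by the domain of $D$. For $\sigma>q$,
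$$e^{\kappa D(\kappa)}=\alpha^\kappa\,\Gamma(q)\Gamma(\sigma-q)/\Gamma(\sigma-1).$$
So $\gamma-q$ has the sign of $\sigma-\sigma_2$.

Suppose $\gamma<1$, and take $\eta<1-\gamma$. Summing $\theta_n\le C(N/n)^{\gamma+\eta}\theta_N$ gives
$$\sum_{n\le k}\theta_n\le CN\theta_N\,(k/N)^{1-\gamma-\eta}.$$
Lemma 2 gives $\theta_N\le13/N$, which proves the first claim of 1). Taking $k=N$ gives $\theta_N\ge c/N$, and hence $\theta_n\ge c/N$ for all $n$. By (4) and Hölder's inequality, $J\asymp N^\kappa$.

For the remaining cases with $\sigma\le q+1$, use (11) with $k=1$. If $\gamma>1$, summation gives 2). If $1\le\gamma\le q$, then $\theta_1=N^{o(1)}$ and $\sum_n\theta_n^{1/q}=N^{1-\gamma/q+o(1)}$. If $\gamma>q$, this sum is bounded. Now apply (4).

For $\sigma>q+1$, use the last claim of Theorem 1 and the inequality $\sigma q/(q+1)>q$. ■

*Remark 1:* Uniform recommendations also cost $\asymp N^\kappa$, so in case 1) learning gains only a constant factor. Yet they never make the interests escape. With $x$ uniform, $\Pr(\chi_1>l)\le2^{-l}$ for $l\ge1$ in every session. Any $\theta=\theta K(x)$ therefore satisfies
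$$\sum_{n>k}\theta_n\le2^{-l}+C\beta^lk^{1-\sigma}.$$
With a suitable $l$, this tends to zero as $k\to\infty$, uniformly in $N$, for every $\sigma>1$.

Type-B influence moves the exponent in the opposite direction.

*Theorem 3:* For all $\sigma>1$ and $\beta>1$, every Type-B steady state satisfies $\theta_n\asymp n^{-\sigma(\kappa+1)/\kappa}$. Hence, by (4), $J$ is bounded exactly when $\sigma>\kappa$.

*Proof:* See Appendix E. ■

### A. Numerical Examples

We evaluate the formulas for $\kappa=1$, when $J$ is the mean number of trials. As $\beta$ grows from $1$ to $\infty$, $\sigma_1$ grows from $1$ to $3/2$ and $\sigma_2$ grows from $2$ to $3$. For the value $\beta=3$ used in [1], $\sigma_1\approx1.40$ and $\sigma_2=8/3$.

Table I gives three examples. In its second row, (6) has the exact solution $\tau=1/2$, $\nu=1$, $\gamma=4/3$.

TABLE I. Mean number of trials in steady state, for $\kappa=1$.

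| $\sigma$ | $\beta$ | Type-B | No influence | Type-A |
|---|---|---|---|---|
| $1.3$ | $3$ | bounded | $\asymp N^{0.7}$ | $\asymp N$ |
| $5/3$ | $\pi^2/(\pi^2-4)$ | bounded | $\asymp N^{1/3}$ | $N^{2/3+o(1)}$ |
| $2.5$ | $3$ | bounded | bounded | polynomial growth |

## V. Summary and Discussion

We determined how the influence models of [1] transform a Zipf law of interests. Type-B influence multiplies the exponent by $(\kappa+1)/\kappa$, however weak the influence is. Type-A influence lowers the exponent, and it can destroy the concentration of interests on which personalisation depends. This gives a large-catalogue counterpart to the numerical observation in [1] that Type-B profiles are the more skewed.

Three questions remain. Our results cover all steady states, but we have not proved that the iterates converge. For $\sigma>\kappa+2$ we prove concentration and bounded cost under Type-A influence, but not the exact exponent, because (10) need not be monotone there. Finally, we have not treated websites that cover several topics, where the rewards would also shape the tail.

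## Appendix

### A. Proof of Lemma 1

The continuous map $(x,\theta)\mapsto(\Pi_{\mathcal D_\epsilon}[x+\nabla_xF],\theta K(x))$ has a fixed point by Brouwer's theorem. Since $F$ is concave in $x$, this is a steady state.

Suppose the iterates converge to $(x,\theta)$. The martingale $\sum_sb(s)[w(s)-\theta(s)K(x(s))]$ converges almost surely. Hence so does $\sum_sb(s)[\theta(s)K(x(s))-\theta(s)]$, which forces $\theta K(x)=\theta$.

For $y$ in a countable dense subset of $\mathcal D_\epsilon$, nonexpansiveness of the projection gives
$$|x(s+1)-y|^2\le|x(s)-y|^2-2a(s)\langle\nabla_xF(x(s),\theta(s)),y-x(s)\rangle+e(s).$$
Here $e(s)$ is a martingale increment plus $a(s)^2|G(s)|^2$, and $\sum_se(s)$ converges almost surely. Therefore $\langle\nabla_xF(x,\theta),y-x\rangle\le0$, and $x$ is optimal by concavity. □

### B. Proof of Lemma 2

For distinct $k,l$, let $\mu=\min(1,\xi_k/\xi_l)$. It suffices to prove $\theta_k\ge\mu^2\theta_l/13$. We may assume $\theta_k<\theta_l$, so that $\rho_k\le\rho_l$ by (3). Condition on $T$ and on $Y=Z-v_k-v_l$.

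1) Consider a session for $j\notin\{k,l\}$. The variables $A=\beta^{-\chi_k}$ and $B=\beta^{-\chi_l}$ are independent, and $A$ stochastically dominates $B$. Since $w_k$ increases in $A$ and decreases in $B$,
$$\mathbb Ew_k\ge\mathbb E\frac{\xi_kB}{\xi_kB+\xi_lA+Y}\ge\mu^2\,\mathbb E\frac{\xi_lB}{\xi_lB+\xi_kA+Y}.$$
Thus $K_{jk}\ge\mu^2K_{jl}$.

2) Consider a session for $l$. Always $w_l\le\xi_l/(\xi_l+Y)$. If $T\le1/\rho_l$, then $\chi_k=0$ with probability at least $1/e$, and in that case $w_k\ge\frac\mu2\,\xi_l/(\xi_l+Y)$. Since $\Pr(T>1/\rho_l)=1/e$, we get $K_{lk}\ge\frac\mu{2e}(K_{ll}-1/e)^+$.

Stationarity at $k$ and at $l$ now gives
$$\theta_k\ge\frac{\mu^2}{2e}\Big(\theta_l-\theta_kK_{kl}-\frac{\theta_l}e\Big)\ge\frac{\mu^2}{2e}\Big(\frac{\theta_l}2-\theta_k\Big).$$
Rearrange and use $4e+2<13$. □

### C. Proof of Lemma 3

By Lemma 2 and (4), both $\theta_n$ and $\rho_n$ are nonincreasing up to a constant factor. They also change by a bounded factor when $n$ doubles. Fix $k$, and let $W=\sum_{n>k}v_n\le Ck\xi_k$.

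1) *The left side of (5) is at most $Ck\theta_k$.* Sessions with $T>1/\rho_k$ contribute at most
$$\sum_{j\le k}\theta_je^{-\rho_j/\rho_k}\le C\theta_k\sum_{j\le k}(\rho_j/\rho_k)^qe^{-\rho_j/\rho_k}\le Ck\theta_k.$$
Sessions for $j=k$ contribute at most $\theta_k$.

For the other sessions, condition on $T$ and on $Z'=Z-v_k$. Then $W/Z\le Ck\min(1,\xi_k/Z')$. With probability at least $1/e$ we have $\chi_k=0$, and then $w_k\ge\frac12\min(1,\xi_k/Z')$. These sessions therefore contribute at most $Ck\sum_j\theta_jK_{jk}=Ck\theta_k$.

2) *The right side of (5) is at least $c\sum_{j>k}\theta_j\rho_j/\rho_k$.* For $j>k$, we have $\Pr(T\le1/\rho_k)\ge c\rho_j/\rho_k$. Given such a $T$, the sum $X=\sum_{k/2<n\le k}v_n$ is at most $Ck\xi_k$ and has mean at least $ck\xi_k$. The weight on the first $k$ topics is at least $X/(X+W)$, whose mean is at least $c$.

3) *Proof of (7).* Steps 1 and 2 give $B_k:=\sum_{j\ge k}\theta_j\rho_j\le Ck\theta_k\rho_k$. For $2k\le N$,
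$$B_k-B_{2k}\ge ck\theta_k\rho_k\ge cB_k.$$
Iterating gives $B_n\le C(k/n)^\delta B_k$. Since $n\theta_n\rho_n\le CB_{\lceil n/2\rceil}$, the first bound in (7) follows. The second follows from it by (4).

The second bound in (7) implies that, for $t>0$ and $m\in\{1,2\}$,
$$\sum_n\xi_n^me^{-t\rho_n/\rho_k}\le\xi_k^m\sum_{n\le k}(k/n)^{m\sigma}e^{-ct(k/n)^{1/(q+1)}}+\sum_{n>k}\xi_n^m\le C_t\,k\xi_k^m. \tag{12}$$

4) *Proof of (8).* Consider a session for $j<k$. With probability at least $c$, we have $1\le\rho_jT\le2$ and $\chi_k=0$. On this event the conditional mean of $Z$ is at most $Cj\xi_j$, by (12). Jensen's inequality gives $K_{jk}\ge c\,\xi_k/(j\xi_j)$.

Stationarity at $k$ then yields $A_k:=\sum_{j\le k}j^{\sigma-1}\theta_j\le Ck^\sigma\theta_k$. By Lemma 2, $A_k\ge ck^\sigma\theta_k$, and $A_{2k}-A_k\ge cA_k$ when $2k\le N$. Iterating proves (8), after decreasing $\delta$ if necessary. □

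### D. Proof of Lemma 4

Write $W_{jn}(t)=\mathbb E[w_n\mid\text{topic }j,\ T=t]$ and $i=\min(j,n)$.

1) *An upper bound on the kernel.* Let $L\ge8$ be an integer constant, put $m=Li$, and assume $2m\le N$. For $h\ge0$ with $2^{h+1}m\le N$, let block $h$ be $(2^hm,2^{h+1}m]\setminus\{j,n\}$.

Given $T=t$, call a block *good* if at least a quarter of its members $l$ have $\chi_l\le2\rho_lt$. By the Markov and Hoeffding inequalities, block $h$ fails to be good with probability at most $\exp(-2^hm/16)$. So no block is good with probability at most $e^{-cN}$. Otherwise let $H$ be the first good block. Every moment of $2^H$ on this event is bounded by a constant, and
$$Z\ge c\,(2^Hm)^{1-\sigma}e^{-C_1\rho_mt}, \tag{13}$$
where $C_1$ does not depend on $L$. By (7), we can choose $L$ so that $C_1\rho_m\le\alpha\rho_i/2$.

Given $T=t$, the variable $v_n$ is independent of the blocks. Its mean is $\xi_ne^{-\alpha\rho_nt}$ if $n\ne j$, and at most $\xi_n$ if $n=j$. Hence
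$$e^{-\rho_jt}W_{jn}(t)\le C\frac{\xi_n}{i\xi_i}e^{-\alpha(\rho_j+\rho_n)t/4}+e^{-\rho_jt-cN}. \tag{14}$$
Integrating against $\rho_j\,dt$ gives
$$K_{jn}\le e^{-cN}+C\begin{cases}\xi_n\,j^{\sigma-1},& j\le n,\\ \rho_j/(n\rho_n),& j>n.\end{cases} \tag{15}$$
Since $\theta_k\ge cN^{-1-2\sigma}$, the terms $e^{-cN}$ are negligible below.

2) *Concentration of $Z$.* Let $k\to\infty$ and $N/k\to\infty$, and put
$$z_k(t)=(k\xi_k)^{-1}\sum_l\xi_le^{-t\rho_l/\rho_k}.$$
Let $j/k$, $n/k$ and $t$ range over a compact subset of $(0,\infty)$, with $j\ne n$. Then $z_k(\alpha t)$ is bounded above and away from zero.

Given $T=t/\rho_k$, the variable $Z/(k\xi_k)$ has mean $z_k(\alpha t)+O(1/k)$. Its variance is $O(1/k)$, by (12) with $m=2$. By (13), $kw_n$ has bounded second moment on the event that some block is good. The complementary event contributes at most $ke^{-cN}$ to its mean. Therefore, uniformly,
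$$kW_{jn}(t/\rho_k)=(n/k)^{-\sigma}\,\frac{e^{-\alpha t\rho_n/\rho_k}}{z_k(\alpha t)}+o(1). \tag{16}$$

3) *Compactness.* Keep $n/k$ in a fixed compact set and consider $\theta_n/\theta_k=\sum_j(\theta_j/\theta_k)K_{jn}$. By (15), (7) and (8), the terms with $j\notin[k/R,Rk]$ sum to $O(R^{-\delta})+o(1)$. The term $j=n$ is $O(1/k)$.

For the remaining terms, (14) lets us restrict $\rho_kT$ to a compact subset of $(0,\infty)$ with arbitrarily small error. We can then apply (16). Letting the truncations recede slowly, we obtain nonincreasing functions $\Phi_k$ with
$$\theta_n/\theta_k=(n/k)^{-\sigma}\,\Phi_k(\rho_n/\rho_k)+o(1).$$
The floor is inactive, so $\theta$ and $\rho$ are ordered in the same way. Thus $\theta_n\ge\theta_{n'}$ implies $n^\sigma\theta_n\le(1+o(1))\,n'^\sigma\theta_{n'}$. For $n\le n'$ in the range considered, it follows that
$$(1-o(1))(n/n')^\sigma\le\theta_{n'}/\theta_n\le1+o(1).$$

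The Arzelà–Ascoli theorem gives a subsequential limit $f$ with the stated monotonicity. Since $\rho_n\le C/n\to0$, (2) shows that $\rho_{\lceil uk\rceil}/\rho_k\to f(u)^{1/q}=g(u)$. The bound on $g$ comes from (7). This proves property 1).

The set $\mathcal S$ is closed by a diagonal argument, and hence compact by property 1). Replacing $k$ by $\lceil\lambda k\rceil$ proves the invariance.

4) *The limit equations.* The domination used in (12) gives $z_k\to z$ along the subsequence. By (14) and (16),
$$kK_{\lceil uk\rceil,\lceil yk\rceil}\to\mathcal K_\alpha(u,y)\qquad(u\ne y).$$
Together with the truncation in step 3, this gives property 2).

Finally, apply (5) at the cut $\lfloor\lambda k\rfloor$, divide by $k\theta_k$, and write the sums as integrals in $(u,y)$. By (15), (7) and (8), the two integrands are dominated by constant multiples of
$$u^{\delta-1}y^{-\sigma}\quad(u<\lambda<y),\qquad\qquad u^{-1-\delta}\,y^{1/(q+1)-1}\quad(y<\lambda<u).$$
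Both are integrable, so dominated convergence gives property 3). □

### E. Proof of Theorem 3

Under Type-B influence, $v_n\in[\alpha\xi_n,\xi_n]$ if topic $n$ is seen, and $v_n=0$ otherwise. In particular $Z\le C$.

1) *Lower bound.* In every session, topic 1 is seen with probability at least $\rho_1/(2\rho_{\max})$. By stationarity and (3),
$$\theta_1\ge c\rho_1/\rho_{\max}\ge c\,\theta_1^{1/q}.$$
The first inequality shows that $\theta_1>0$. Hence $\theta_1\ge c$, $\rho_1\asymp\rho_{\max}$, and $K_{j1}\ge c$ for all $j$. In the same way,
$$\theta_n\ge\theta_1K_{1n}\ge c\,\xi_n\rho_n/\rho_1\ge c\,\xi_n\theta_n^{1/q}.$$
So $\theta_n\ge c\,\xi_n^{q/\kappa}\ge cN^{-2\sigma}$, and (4) holds.

2) *The tail is small.* Let $\Theta_k=\sum_{n>k}\theta_n$ and take $l<k$. The right side of (5) is at least $c\Theta_k$. In a session for $j\le l$, we have $Z\ge\alpha l^{-\sigma}$. So the left side is at most $\Theta_l-\Theta_k+Cl^\sigma k^{1-\sigma}$, and
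$$(1+c)\Theta_k\le\Theta_l+Cl^\sigma k^{1-\sigma}.$$
Take suprema over $N$ and over steady states. Then let $k\to\infty$, followed by $l\to\infty$. This shows that $\Theta_k\to0$ uniformly. By (4), $\max_{j>k}\rho_j/\rho_1\to0$ uniformly as well.

3) *Upper bound.* Let $X=\max_n\theta_n\rho_1/(\xi_n\rho_n)$. Let $Y_j(t)$ be the sum of $\xi_l$ over the topics $l\ne j$ that appear by time $t$. For $n\ge2$ we have $1-K_{nn}\ge K_{n1}\ge c$. Topic $n$ appears by time $t$ with probability at most $\rho_nt$, so
$$c\,\theta_n\le\sum_{j\ne n}\theta_jK_{jn}\le\frac{\xi_n\rho_n}\alpha\sum_j\theta_j\int_0^\infty\rho_jte^{-\rho_jt}\,\mathbb E\frac1{\xi_j+Y_j(t)}\,dt.$$
In the last sum, the terms $j\le L$ total at most $C_L/\rho_1$, by step 1. The other terms total at most $XI/\rho_1$, where
$$I=\sum_{j>L}\int_0^\infty\rho_j^2te^{-\rho_jt}\,\mathbb E\frac{\xi_j}{\xi_j+Y_j(t)}\,dt.$$

Split the expectation according to whether topic 1 has appeared by time $t$. The part where it has appeared contributes at most $\sum_{j>L}\xi_j$. For the other part, use $\rho_jte^{-\rho_jt}\le1-e^{-\rho_jt}$ and
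$$\sum_{j>L}(1-e^{-\rho_jt})\,\mathbb E\Big[\frac{\xi_j}{\xi_j+Y_j(t)};\ \text{topic 1 absent}\Big]\le e^{-\rho_1t}.$$
This holds because the $\xi$-shares of the topics that have appeared sum to at most one. Hence
$$I\le\sum_{j>L}\xi_j+\max_{j>L}\rho_j/\rho_1.$$

By step 2, a large constant $L$ gives $X\le C_L+X/2$. Thus $X\le C$, and (4) yields $\theta_n\le C\xi_n\theta_n^{1/q}$. That is, $\theta_n\le C\xi_n^{q/\kappa}$. □
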